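# Private Parameter Tuning at the Cost of One Training Run, without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private learner usually has parameters that must be tuned on sensitive data. Chaudhuri and Vinterbo showed that tuning adds little to the privacy budget when the learner is stable for each fixed choice of its random bits. The known methods that avoid this assumption double the budget under pure privacy. For Gaussian noise, their overhead grows with the number $k$ of parameter values.

We show that stability is unnecessary for learners that work by adding noise. For any learner that makes $r$ adaptive rounds of Laplace or Gaussian queries, and any bounded validation loss, our procedure nearly matches the best of $k$ ordinary runs while spending $1+\eta$ times the budget of one run. For fixed $r$, $\eta$, budget and accuracy, it needs $O(\log k)$ validation examples with Laplace noise and $O((\log k)^{2^r})$ with Gaussian noise, in any dimension. For Laplace noise we also obtain a bound independent of $r$. For Gaussian noise we prove that the exponent $2^r$ is optimal. Consequently, with $m$ validation examples, tuning Gaussian learners is nearly free up to $\log_2\log m-O(1)$ rounds, while at $\log_2\log m$ rounds no multiple of the budget that is independent of $k$ suffices.

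## 1 Introduction

Differential privacy [11] limits how much the output of a computation can reveal about any one record. The limit is a budget $\alpha$, and a smaller budget requires more noise. Private learners also have parameters, such as a bin width, a clipping norm or a number of clusters. The usual way to set them is to train with $k$ candidate values and keep the model that does best on held-out data. This comparison consumes privacy too, and whatever it consumes is unavailable for training.

Ideally, the tuned model would be as good as the best of the $k$ runs and almost as private as a single run. Chaudhuri and Vinterbo [6] approached this goal under a stability condition: with the random bits held fixed, changing one training record must barely change the validation score. The condition holds for strongly convex training with a Lipschitz score. It can fail for classification error, and for learners that threshold a count, extract an eigenvector or assign points to clusters. Later work removed the condition by treating the learner as a black box, at the price of at least doubling the budget under pure privacy [17, 24].

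We show that both the condition and the doubling can be avoided when the learner obtains its privacy from Laplace or Gaussian noise. Its queries may be adaptive, and its post-processing may be arbitrary. Let $\gamma$ be the allowed loss in validation score. Our results are as follows.

- **Laplace noise.** For fixed $r$ and $\eta>0$, a total budget of $(1+\eta)\alpha$ suffices with $O(\log(k/\gamma)/(\alpha\gamma))$ validation examples. Up to the $\gamma$ inside the logarithm, this is the order needed to choose privately among $k$ *public* models. The same budget suffices for any number of rounds, with a validation size independent of that number.
- **Gaussian noise.** Under Gaussian differential privacy, $(1+\eta)\alpha$ suffices with $O((\log(k/\gamma))^{2^r}/(\alpha\gamma))$ validation examples.
- **A matching lower bound.** No algorithm improves the exponent $2^r$, even with i.i.d. data, unlimited computation and any constant multiple of the budget.

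The upper bounds do not depend on the dimension or the model class. The validation set can therefore be far too small to learn from on its own.

The idea is to split the learner's noise into two independent parts. The larger part provides almost all of the privacy. The smaller part is then free to be *chosen*, with the help of the validation data. A reverse hypercontractive inequality shows that this freedom is enough, in any dimension, to reach an outcome that an ordinary run reaches only rarely. Hence we need not identify the best parameter. It is enough to find one whose chance of producing a good model is not extremely small, and that takes very little privacy.

Our results are theoretical. The constants are large, and the running time, although polynomial for Laplace noise with fixed $r$ and $\eta$, is not practical. The results do not cover objective perturbation or amplification by subsampling.

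**Related Work.** Selection among private candidates goes back to Gupta et al. [13]. Liu and Talwar [17] achieve budgets from slightly above $2\alpha$ to $3\alpha$. Papernot and Steinke [24] achieve $2\alpha$, and give Rényi bounds that, for Gaussian noise, exceed those of one run by a term of order $\alpha\sqrt{\log k}$. Refinements address confidence and running time [7, 26], privacy profiles [15], ex-post guarantees [12] and testing [4]. Tuning on a subsample [14] saves budget, but relies on the chosen parameter transferring to the full data.

Liu and Talwar also show that a factor of two is necessary for returning the *index* of a dominant candidate. This does not conflict with our results. We return a good model, which may be an unusually good run of another parameter value.

Several of our tools are borrowed. The Laplace decomposition is the one used for gradual release by Koufogiannis, Han and Pappas [16]. The low sensitivity of a private algorithm's log success probability is used in [17], and its Gaussian counterpart underlies randomized smoothing [8]. Gaussian reverse hypercontractivity is due to Borell [3]; see [22] for the general theory and [18] for a related use in strong converses. We prove the Laplace version here, using an integration by parts from Bobkov and Ledoux [2]. Our lower bound combines pointer chasing [23] with a random selection instance in the spirit of [25].

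## 2 Preliminaries

**Privacy Definitions and Composition.** The input consists of a training set $T$ of size $n$ and a validation set $V$ of size $m$. Two inputs are *neighbors* if they differ in one record of $T$ or one record of $V$. The *sensitivity* of a function is its largest change between neighbors. Logarithms are natural unless marked, $\Phi$ is the standard normal distribution function, and all functions are measurable.

**Definition 1** *Consider all neighbors $D,D'$ and all $[0,1]$-valued functions $\varphi$, and write $p=\mathbb E\,\varphi(\mathcal A(D))$ and $p'=\mathbb E\,\varphi(\mathcal A(D'))$. The algorithm $\mathcal A$ is $\alpha$-differentially private ($\alpha$-DP) if always $p\le e^{\alpha}p'$. It is $\alpha$-Gaussian differentially private ($\alpha$-GDP) if always $\Phi^{-1}(p)\le\Phi^{-1}(p')+\alpha$.*

We use "$\alpha$-private" to mean $\alpha$-DP for Laplace noise and $\alpha$-GDP for Gaussian noise. To *tilt* a distribution by a positive function is to multiply by that function and renormalize. We rely on the following facts.

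- **(P1)** Adding independent standard Laplace noise to each coordinate of a vector of $\ell_1$ sensitivity $\Delta$ is $\Delta$-DP. With standard Gaussian noise and $\ell_2$ sensitivity $\Delta$, it is $\Delta$-GDP [11, 9].
- **(P2)** Post-processing preserves privacy. Under adaptive composition, DP parameters add, and the squares of GDP parameters add [11, 9].
- **(P3)** Sampling from a data-independent distribution tilted by $e^{-s}$, where $s$ has sensitivity $\epsilon/2$, is $\epsilon$-DP [20].
- **(P4)** An $\epsilon$-DP algorithm is $\sqrt{\pi/2}\,\epsilon$-GDP, and hence $2\epsilon$-GDP [19].

**Training Procedure and Validation Score.** Let $\Theta=\{\theta_1,\dots,\theta_k\}$ be the parameter set and $\mathcal C$ the set of models.

**Definition 2** *An $r$-round Laplace or Gaussian procedure starts from $y_0=(\theta,\omega)$, where $\theta\in\Theta$ and $\omega$ is a data-independent random seed. It computes*
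$$y_t=g_t(T,y_0,\dots,y_{t-1})+Z_t,\qquad t=1,\dots,r,$$
*and outputs $F(y_0,\dots,y_r)\in\mathcal C$. The finite-dimensional vectors $Z_t$ have independent standard Laplace or standard Gaussian coordinates. For each fixed history, $g_t$ has sensitivity at most $\Delta_t(\theta)$, in $\ell_1$ or $\ell_2$ respectively. The procedure has budget $\alpha$ if, for every $\theta$, $\sum_t\Delta_t(\theta)\le\alpha$ in the Laplace case, or $\sum_t\Delta_t(\theta)^2\le\alpha^2$ in the Gaussian case.*

Such a procedure is $\alpha$-private. Noise scales are absorbed into $g_t$, and neither $g_t$ nor $F$ need be continuous. We call an execution as in Definition 2 an *ordinary run*. When $\theta$ is not specified, it is uniform on $\Theta$.

A *validation score* is a function $q(h,V)\in[0,1]$ that has sensitivity at most $1/m$ for each fixed model $h$. Classification accuracy is an example.

## 3 Noise Splitting and Generic Validation Procedure

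Fix $\eta,\gamma,\delta_0\in(0,1]$ and let $\rho=1/(1+\eta/2)$. We write each noise vector as $Z=X+W$, where $X$ is distributed as $\rho Z$ and $W$ is independent of $X$.

- For Gaussian noise, the coordinates of $W$ are independent $N(0,1-\rho^2)$ variables.
- For Laplace noise, each coordinate of $W$ is independently $0$ with probability $\rho^2$, and standard Laplace otherwise.

The second decomposition follows from the identity of characteristic functions $\frac1{1+\rho^2s^2}\big(\rho^2+\frac{1-\rho^2}{1+s^2}\big)=\frac1{1+s^2}$. Define $\mathcal Kf(x)=\mathbb Ef(x+W)$.

**Lemma 1 (Reverse Hypercontractivity)** *Let $\kappa=\frac{1-\rho^2}{1+\rho^2}$ for Gaussian noise and $\kappa=c_0(1-\rho^2)^2$ for Laplace noise, where $c_0\in(0,1/4]$ is a suitable absolute constant. In every dimension, every $f$ bounded between two positive constants satisfies*
$$\mathbb E\big[(\mathcal Kf(X))^{-\kappa}\big]\cdot\mathbb E\big[f(Z)^{\kappa}\big]\le1.\tag{1}$$

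Informally, if $Z$ lands in a set with probability $p$, then for most values of $X$, the sum $X+W$ lands there with probability at least about $p^{1/\kappa}$.

The procedure uses the following schedule. Set $a_0=6\log\frac{74k}{\gamma\delta_0}$, and for $t\ge0$,
$$v_t=\frac{16(t+1)(t+2)\,a_t}{\eta},\qquad b_t=\begin{cases}v_t&\text{(Laplace)}\\2v_t^2&\text{(Gaussian),}\end{cases}\qquad a_{t+1}=\frac{b_t}{\kappa}.\tag{2}$$
Note that $a_t\le v_t\le b_t\le a_{t+1}$.

For a target score $\tau$, define the *shortfall* of a model and the *soft shortfall* of a history by
$$u(h)=\min\Big\{1,\max\Big\{0,\frac{\tau-q(h,V)}\gamma\Big\}\Big\},\qquad U_t(y_0,\dots,y_t)=-\frac1{b_t}\log\mathbb E\,e^{-b_tu(h)}.$$
The expectation is over the output $h$ of an ordinary run on $T$ continued from $(y_0,\dots,y_t)$. Thus $U_t\in[0,1]$, and $U_r=u(F(y_0,\dots,y_r))$. The soft shortfall is stable even when the learner is not.

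**Lemma 2 (Stability of the Soft Shortfall)** *(a) Let $\varphi$ take values in $[e^{-b},1]$. Then $\log\mathbb E\,\varphi(\mathcal A(D))$ has sensitivity at most $\alpha$ if $\mathcal A$ is $\alpha$-DP, and at most $\alpha\sqrt{2b}$ if $\mathcal A$ is $\alpha$-GDP.*

*(b) If $v_t\le\alpha\gamma m$, then for every fixed $\tau$ and history, $U_t$ has sensitivity at most $\alpha/v_t$.*

Finally, let $N(\tau)=\mathbb E\,e^{-a_0U_0(y_0)}$, where $y_0$ has its ordinary distribution. Let $N_0=e^{-a_0/2}$ and $\Gamma=\{j\gamma/8:\ j=0,\dots,\lceil8/\gamma\rceil+8\}$.

**Algorithm 1** Training and Validation by Noise Splitting

1. Draw $\tau\in\Gamma$ with probability proportional to $N(\tau)N_0/(N(\tau)+N_0)^2$.
2. Draw $y_0$ from its ordinary distribution tilted by $e^{-a_0U_0(y_0)}$.
3. For $t=1,\dots,r$:
   - (a) Draw $X_t$ and set $\tilde y_t=g_t(T,y_0,\dots,y_{t-1})+X_t$.
   - (b) Draw $W_t$ from the distribution of $W$ tilted by $w\mapsto e^{-a_tU_t(y_0,\dots,y_{t-1},\tilde y_t+w)}$. Set $y_t=\tilde y_t+W_t$.
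4. Output $\hat h=F(y_0,\dots,y_r)$.

Step 1 picks a target that ordinary runs rarely reach, but that is still nearly attainable. The remaining steps steer a single run toward it.

### 3.1 Performance Guarantees

Let $C$ be a sufficiently large absolute constant, let $\ell=\log\frac{2k}{\gamma\delta_0}$, and for $r\geq 1$ put
$$M_r=\begin{cases}(Cr^2/\eta^3)^{r+1}\,\ell&\text{(Laplace)}\\(C\ell/\eta^3)^{2^r}&\text{(Gaussian).}\end{cases}$$
Theorems 1–3 concern any $r$-round procedure with budget $\alpha$ and any validation score, under the assumption
$$m\ge\frac{M_r}{\alpha\gamma}.$$
All proofs are in the Appendix.

**Theorem 1 (Privacy)** *Algorithm 1 is $(1+\eta)\alpha$-private.*

**Theorem 2 (Utility)** *Let $h_1,\dots,h_k$ be ordinary runs on $T$ with parameters $\theta_1,\dots,\theta_k$, independent of Algorithm 1. For every $T$ and $V$, with probability at least $1-\delta_0$,*
$$q(\hat h,V)\ge\max_{1\le i\le k}q(h_i,V)-\gamma.\tag{3}$$

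Each $h_i$ in this benchmark uses all of $T$ and the whole budget $\alpha$, and the maximum is taken without regard to privacy.

**Theorem 3 (Generalization and Running Time)** *(a) Suppose $q(h,V)$ averages a $[0,1]$-valued function over the records of $V$, which are i.i.d. and independent of $T$. Let $Q(h)=\mathbb E_V\,q(h,V)$. With probability at least $1-2\delta_0$,*
$$Q(\hat h)\ge\max_iQ(h_i)-\gamma-2\sqrt{M_r/m}.$$

*(b) The output of Algorithm 1 can be sampled exactly using, in expectation, at most $e^{M_r}$ full or partial ordinary runs, each followed by one evaluation of $q$.*

For fixed $r$ and $\eta$, the number of runs is polynomial in $k/(\gamma\delta_0)$ for Laplace noise and quasi-polynomial for Gaussian noise. Only the output is released; the number of runs must stay hidden.

With Laplace noise, rounds that use very little budget need not be split. This removes the dependence on $r$.

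**Theorem 4 (Laplace Noise with Any Number of Rounds)** *There is a finite $M^*=M^*(k,\eta,\gamma,\delta_0)$ with the following property. For every Laplace procedure with budget $\alpha$, with any number of rounds, and every $m\ge M^*/(\alpha\gamma)$, some $(1+\eta)\alpha$-DP algorithm satisfies (3) with probability at least $1-\delta_0$ on every input. For procedures in which every $\Delta_t(\theta)\le\eta^5\alpha/(C\ell)$, one can take $M^*=M_1$.*

In general, our $M^*$ is a tower of exponentials of height $O(1/\eta)$. We do not know its optimal value.

## 4 Case Studies

In this section $\eta$ and $\delta_0$ are constants.

### 4.1 Linear Classification

For a convex, $1$-Lipschitz loss with regularizer $\frac\lambda2\|w\|^2$, the empirical minimizer $w_\lambda(T)$ has $\ell_2$ sensitivity $2/(\lambda n)$ [5]. Gaussian output perturbation is therefore a one-round procedure with $g_1=\alpha\lambda n\,w_\lambda(T)/2$. We can tune $\lambda$, together with a feature map into the unit ball, directly for classification accuracy, using $m=O(\log^2(k/\gamma)/(\alpha\gamma))$. The corresponding analysis in [6] needs a Lipschitz score, and its error grows with the inverse of the smallest $\lambda$.

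### 4.2 Histograms, Clustering and Gradient Descent

A Laplace histogram is a one-round procedure, whatever is later computed from it. For example, the partition of a majority-vote histogram classifier can be tuned with $m=O(\log(k/\gamma)/(\alpha\gamma))$, however fine the candidate partitions are.

Noisy Lloyd iteration [1] with Laplace noise uses one round per iteration. For a fixed number of iterations, the same bound holds for any bounded per-record clustering loss.

Finally, consider gradient descent on an arbitrary loss with $\ell_1$-clipped gradients, Laplace noise and budget $\alpha/r$ per step. The last part of Theorem 4 gives the same bound whenever $r\ge C\ell/\eta^5$.

## 5 A Matching Lower Bound for Gaussian Noise

The Gaussian bound is squared by each additional round. The next theorem shows that this is unavoidable.

**Theorem 5 (Lower Bound)** *There is an absolute constant $c>0$ such that the following holds. Let $r\ge1$, $k\ge16$, $\alpha'\ge1$ and $\gamma\le1/7$, and suppose*
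$$50\le\gamma m\le\left(\frac{c\log k}{(\alpha'\log\log k)^4}\right)^{2^r}.$$
*Then there are an $r$-round Gaussian procedure with budget $1$ and $k$ parameter values, and a score that averages a $\{0,1\}$-valued function, with the following property. For every $\alpha'$-GDP algorithm $\mathcal A$ with outputs in $\mathcal C$, there is a distribution $P$ such that, for independent $T,V\sim P^m$, with probability at least $0.9$,*
$$\max_iq(h_i,V)>\gamma\qquad\text{and}\qquad q(\mathcal A(T,V),V)=0.$$
*The same holds for the population scores.*

Take $\alpha=1$, and fix $\gamma\le1/7$, $\delta_0\le1/2$ and a total budget $\alpha'>1$. Theorems 1, 2 and 5 then have two consequences.

1. For fixed $r$ and $k\to\infty$, the validation size beyond which (3) is always achievable is $(\log k)^{2^r+o(1)}$.
2. For fixed $k$, sufficiently large in terms of $\alpha'$, and $m\to\infty$, the guarantee (3) is always achievable if $r\le\log_2\log m-O(1)$. It is not always achievable if $r\ge\log_2\log m$.

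## 6 Appendix

### 6.1 Proof of Lemma 1

Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$, so that (1) reads $\|\mathcal Kf(X)\|_{-\kappa}\ge\|f(Z)\|_\kappa$.

For Gaussian noise, Borell's theorem [3] states that $\|\mathcal Kf(X)\|_{p'}\ge\|f(Z)\|_p$ for positive $f$ whenever $p'\le p<1$ and $\rho^2\le\frac{1-p}{1-p'}$. Take $p=\kappa$ and $p'=-\kappa$.

For Laplace noise we first work in one dimension. Let $\nu=1-\rho^2$, let $L$ be standard Laplace, and put $\bar f(x)=\mathbb Ef(x+L)$. Since (1) is invariant under scaling $f$, assume $\bar f(0)=1$. Define
$$H=\log\bar f,\qquad R=f/\bar f,\qquad \xi=\log\big(\nu+(1-\nu)R\big),\qquad \Lambda=\log\mathcal Kf=H+\xi.$$
Let $w_x=f(x+L)/\bar f(x)$, which has mean one, and let $J(x)=\mathbb E(\sqrt{w_x}-1)^2\in[0,2]$. Expectations of $H,R,\xi,\Lambda,J$ and their functions are taken at the random point $X$.

We use the function $\psi(s)=e^s+e^{-s}-2$. It is convex, and its power series shows that $\psi(s)\ge s^2$ and that $\psi(ts)\le t^2\psi(s)$ for $|t|\le1$.

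*Step 1: the gain from averaging.* Fix $x$ and let $z=f(x+W)/\mathcal Kf(x)$, so $\mathbb Ez=1$. Concavity gives $z^\kappa\le1+2\kappa(\sqrt z-1)$, and hence $\mathbb Ez^\kappa\le1-\kappa\,\mathbb E(\sqrt z-1)^2$. Keeping only the event $W\ne0$,
$$\mathbb E(\sqrt z-1)^2\ge\nu\,\mathbb E\big(e^{-\xi(x)/2}\sqrt{w_x}-1\big)^2=\nu\Big[(1-e^{-\xi(x)/2})^2+e^{-\xi(x)/2}J(x)\Big]\ge\frac{\nu J(x)}4.$$
For the last inequality, use the second term if $e^{-\xi(x)/2}\ge1/4$, and the first term otherwise. Therefore $\mathbb Ef(Z)^\kappa\le\mathbb E[e^{\kappa\Lambda}(1-\kappa\nu J/4)]$.

We also have $e^{\kappa\Lambda}J\ge J/2-2\psi(\kappa\Lambda)$, because $e^{\kappa\Lambda}<1/2$ implies $\psi(\kappa\Lambda)>1/2$. Combining these bounds,
$$\mathbb Ee^{-\kappa\Lambda}+\mathbb Ef(Z)^\kappa\le2+2\,\mathbb E\psi(\kappa\Lambda)-\frac{\kappa\nu}8\,\mathbb EJ.\tag{4}$$

*Step 2: bounding $H$.* Differentiating the convolution gives $H'(x)=\mathbb E[\operatorname{sign}(L)\,w_x]$, so $|H'|\le1$. Since $\operatorname{sign}(L)$ has mean zero, Cauchy–Schwarz also gives $|H'(x)|\le\mathbb E|w_x-1|\le2\sqrt{J(x)}$.

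Let $G=\psi(H/2)$. Then $G(0)=0$, $G(x)\le e^{|x|/2}$, and
$$|G'|=\sqrt{G+G^2/4}\;|H'|\le\sqrt G\,|H'|+G/2.$$
The density of $X$ is $e^{-|x|/\rho}/(2\rho)$, so $\mathbb EG$ is finite. Integration by parts gives
$$\mathbb EG=\rho\,\mathbb E[\operatorname{sign}(X)G'(X)]\le\sqrt{\mathbb EG\cdot\mathbb E(H')^2}+\tfrac12\mathbb EG.$$
Hence
$$\mathbb E\psi(H/2)\le16\,\mathbb EJ\qquad\text{and}\qquad\mathbb EH^2\le64\,\mathbb EJ.\tag{5}$$

*Step 3: bounding $\xi$.* Suppose $|x-y|\le1$, so that $|H(x)-H(y)|\le1$. From $\sqrt{R(y)}=e^{(H(x)-H(y))/2}\sqrt{f(y)/\bar f(x)}$ we obtain
$$\big(\sqrt{R(y)}-1\big)^2\le2e\Big(\sqrt{f(y)/\bar f(x)}-1\Big)^2+4H(x)^2+4H(y)^2.$$
Integrate this at $(x,y)=(X,X+L)$ over the event $|L|\le1$. Since $\rho\ge1/2$, the density of $X+L$ restricted to this event lies between $(1-e^{-1})e^{-2}$ and $e^2$ times the density of $X$. With (5), this gives $\mathbb E(\sqrt R-1)^2\le C_1\mathbb EJ$ for an absolute constant $C_1$. Moreover, $\nu+(1-\nu)R\ge\nu(1-\nu)(1+R)$, so
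$$\psi(\xi)=\frac{(1-\nu)^2(R-1)^2}{\nu+(1-\nu)R}\le\frac2\nu(\sqrt R-1)^2.$$

*Step 4: combining the bounds.* For $\kappa\le1/4$,
$$\psi(\kappa\Lambda)\le\tfrac12\psi(2\kappa H)+\tfrac12\psi(2\kappa\xi)\le8\kappa^2\psi(H/2)+2\kappa^2\psi(\xi).$$
Thus $\mathbb E\psi(\kappa\Lambda)\le C_2\kappa^2\,\mathbb EJ/\nu$, with $C_2=128+4C_1$. Take $c_0=1/(16C_2)$. Then the right side of (4) is at most $2$, and (1) follows from the inequality of arithmetic and geometric means.

*Step 5: higher dimensions.* We use the standard tensorization argument. Divide the coordinates into two groups for which the inequality is known, with operators $\mathcal K_1,\mathcal K_2$. Let $\tilde f(z_2)=\|f(Z_1,z_2)\|_\kappa$. For every $x_2$,
$$\|\mathcal K_1\mathcal K_2f(X_1,x_2)\|_{-\kappa}\ge\|\mathcal K_2f(Z_1,x_2)\|_\kappa\ge\mathcal K_2\tilde f(x_2).$$
The second inequality holds because $\|\cdot\|_\kappa$ is concave on positive functions. Now take $\|\cdot\|_{-\kappa}$ over $X_2$ and apply the inequality for $\mathcal K_2$. Induction on the dimension completes the proof. □

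### 6.2 Proof of Lemma 2

(a) The DP case is the definition. For GDP, it suffices to show that $\log\Phi$ has derivative at most $\sqrt{2b}$ wherever $\Phi\ge e^{-b}$. Its derivative at $x$ is $s=\mathbb E[-Y\mid Y\le x]$, where $Y$ is standard normal. By Jensen's inequality,
$$e^{s^2}\le\mathbb E[e^{-sY}\mid Y\le x]\le e^{s^2/2}/\Phi(x),$$
so $s^2\le2b$.

(b) An ordinary run continued from a fixed history is $\alpha$-private in $T$. By (a), changing a training record changes $U_t$ by at most $\alpha/b_t$ for Laplace noise and $\alpha\sqrt{2/b_t}$ for Gaussian noise. Both equal $\alpha/v_t$. Changing a validation record changes $u$, and hence $U_t$, by at most $1/(\gamma m)\le\alpha/v_t$. □

### 6.3 Proofs of Theorems 1, 2 and 3

We first check that $v_r\le M_r$. Note that $1-\rho^2\ge\eta/3$ and $a_0=O(\ell)$.

For Laplace noise, $\kappa\ge c_0\eta^2/9$, and (2) gives
$$v_r\le\Big(\frac{16(r+1)(r+2)}{\eta\kappa}\Big)^{r+1}a_0\le M_r.$$

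For Gaussian noise, $\kappa\ge\eta/6$ and $v_{t+1}\le2^{t+8}v_t^2/(\eta\kappa)$. So $x_t=2^{t+9}v_t/(\eta\kappa)$ satisfies $x_{t+1}\le x_t^2$ and $x_0=O(\ell/\eta^3)$, which gives $v_r\le x_0^{2^r}\le M_r$.

In both cases Lemma 2(b) applies for all $t\le r$. Since $\sum_{t\ge0}\frac1{(t+1)(t+2)}=1$, we also have $\sum_{t\le r}a_t\le M_r/16$.

PROOF: (Of Theorem 1) We show that releasing all of $\tau,y_0,\tilde y_1,W_1,\dots,\tilde y_r,W_r$ is private. Let
$$\epsilon_t=\frac{2a_t\alpha}{v_t}=\frac{\eta\alpha}{8(t+1)(t+2)}.$$
By Lemma 2(b) and (P3), Step 2 is $\epsilon_0$-DP. Given the earlier releases, Step 3(b) in round $t$ is $\epsilon_t$-DP.

The function $\log N(\tau)$ has sensitivity at most $\epsilon_0/2$. The weight in Step 1 is $x/(1+x)^2$ with $x=N(\tau)/N_0$, and its logarithm is $1$-Lipschitz in $\log x$. So Step 1 is also $\epsilon_0$-DP. The DP parameters of all these selections sum to at most $\eta\alpha/4$. By (P4), their GDP parameters sum to at most $\eta\alpha/2$.

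By (P1), Step 3(a) is $\Delta_t(\theta)/\rho$-private. After Step 2 the numbers $\Delta_t(\theta)$ are fixed. We apply (P2) first to Step 3, and then to its composition with Steps 1 and 2. For either kind of noise, the total is at most $\alpha/\rho+\eta\alpha/2=(1+\eta)\alpha$. □

**Lemma 3** *Conditioned on $\tau$, Algorithm 1 satisfies $\mathbb E\,e^{a_0u(\hat h)}\le1/N(\tau)$.*

PROOF: Fix the history before round $t$, and put $f(z)=e^{-a_tU_t(y_0,\dots,y_{t-1},g_t+z)}$. The definition of the tilt gives
$$\mathbb E[e^{a_tU_t}\mid X_t]=1/\mathcal Kf(X_t).$$
Since $b_{t-1}=\kappa a_t$ and $\kappa\le1$, Jensen's inequality and Lemma 1 give
$$\mathbb E\,e^{b_{t-1}U_t}\le\mathbb E(\mathcal Kf(X_t))^{-\kappa}\le\frac1{\mathbb Ef(Z)^\kappa}.$$

Since $b_{t-1}\le b_t$, Jensen's inequality also shows that $f(z)^\kappa$ is at least the mean of $e^{-b_{t-1}u(h)}$ over an ordinary continuation with $Z_t=z$. Averaging over $z$ gives $\mathbb Ef(Z)^\kappa\ge e^{-b_{t-1}U_{t-1}}$. Hence
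$$\mathbb E\,e^{b_{t-1}U_t}\le e^{b_{t-1}U_{t-1}}.$$
As $a_0\le b_{t-1}$, one more application of Jensen's inequality shows that $e^{a_0U_t}$ is a supermartingale. Step 2 gives $\mathbb Ee^{a_0U_0}=1/N(\tau)$, and $U_r=u(\hat h)$. □

PROOF: (Of Theorem 2) The function $\log N$ is $(a_0/\gamma)$-Lipschitz in $\tau$. It equals $0$ at $\tau=0$ and $-a_0$ for $\tau\ge1+\gamma$. So some point of $\Gamma$ has $|\log(N/N_0)|\le a_0/16$.

The weight $x/(1+x)^2$ lies between $e^{-|\log x|}/4$ and $e^{-|\log x|}$, and $|\Gamma|\le18/\gamma$. Therefore, except with probability $(72/\gamma)e^{-3a_0/16}$,
$$e^{-3a_0/4}\le N(\tau)\le e^{-a_0/4}.$$

Fix such a $\tau$. For an ordinary run $h$, Jensen's inequality gives
$$N(\tau)\ge\mathbb Ee^{-a_0u(h)}\ge\frac1k\sum_i\Pr(q(h_i,V)\ge\tau).$$
Thus $\Pr(\max_iq(h_i,V)\ge\tau)\le ke^{-a_0/4}$. By Lemma 3 and Markov's inequality,
$$\Pr(q(\hat h,V)\le\tau-\gamma)=\Pr(u(\hat h)=1)\le e^{-a_0}/N(\tau)\le e^{-a_0/4}.$$
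If neither event occurs, (3) holds. The total failure probability is at most $(72/\gamma+k+1)e^{-a_0/6}\le\delta_0$. □

PROOF: (Of Theorem 3) (a) Since $U_t\in[0,1]$, the tilt at stage $t$ multiplies densities by at most $e^{a_t}$. Without the tilts, Steps 2–4 are an ordinary run. So the distribution of $\hat h$ is at most $e^{M_r/16}$ times a distribution that does not depend on $V$.

By Hoeffding's inequality, $q(\hat h,V)-Q(\hat h)>\sqrt{M_r/m}$ has probability at most $e^{M_r/16-2M_r}$. For each $i$, the event $Q(h_i)-q(h_i,V)>\sqrt{M_r/m}$ has probability at most $e^{-2M_r}$. These probabilities sum to at most $(k+1)e^{-M_r}\le\delta_0$. Now apply Theorem 2.

(b) One ordinary continuation yields a coin with heads probability $p=e^{-b_tU_t}$: given its output $h$, declare heads with probability $e^{-b_tu(h)}$. We need a coin with heads probability $p^\lambda$, where $\lambda=a_t/b_t\le1$.

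We use the following Bernoulli factory [21]. For $j=1,2,\dots$, flip the $p$-coin. On heads, return heads. On tails, return tails with probability $\lambda/j$, and otherwise continue. By the binomial series, tails is returned with probability
$$\sum_{j\ge1}(1-p)^j\frac\lambda j\prod_{i<j}\Big(1-\frac\lambda i\Big)=1-p^\lambda.$$
The expected number of flips is at most $1/p\le e^{b_t}$. Rejection sampling with this coin implements the tilt at stage $t<r$, using at most $e^{a_t+b_t}$ runs in expectation by Wald's identity. At stage $r$, the value $U_r$ is computed directly, and the expected cost is at most $e^{a_r}$.

For Step 1, one proposal of Step 2 yields an $N(\tau)$-coin. Repeatedly flip either this coin or an $N_0$-coin, chosen uniformly, until heads appears [10]. The first coin wins with probability $N/(N+N_0)$, and it is flipped at most $1/N_0$ times in expectation. Propose a uniform $\tau\in\Gamma$, hold two such races, and accept if the first coin wins the first race and loses the second. This implements Step 1 at expected cost at most $8|\Gamma|e^{9a_0/16+b_0}\le e^{a_0+b_0}$.

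The total is at most $(r+2)e^{2a_r}\le e^{M_r}$. □

### 6.4 Proof of Theorem 4

*The modified algorithm.* For each $\theta$, we will label every round as *split*, *medium* or *small*, with round 1 always split. Block $i$ consists of the $i$-th split round and the unsplit rounds that follow it, up to the next split round. Define $U_i$, using $b_i$, on histories that stop at the end of block $i$. We assume $v_i\le\alpha\gamma m$ for every block, and arrange this below.

Steps 1 and 2 are unchanged. In block $i$, perform Step 3(a) for the split round. Then draw its $W$ together with the answers to the block's unsplit rounds, from their ordinary joint distribution tilted by $e^{-a_iU_i}$.

*Utility.* In the proof of Lemma 3, take $f(z)$ to be the ordinary mean of $e^{-a_iU_i}$ given that the split round has noise $z$. We still have $\mathbb E[e^{a_iU_i}\mid X]=1/\mathcal Kf(X)$. By Jensen's inequality, $f(z)^\kappa$ is still at least the ordinary conditional mean of $e^{-b_{i-1}u(h)}$. So Lemma 3 and Theorem 2 continue to hold.

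*Privacy.* The density of the joint draw is an ordinary density times a weight, divided by a normalizer. Between neighbors, the logarithm of the ordinary density changes by at most the sum of $\Delta_t$ over the block's unsplit rounds. Changing $U_i$ in the weight and the normalizer contributes at most $\epsilon_i$.

It remains to bound the change in the normalizer when the weight, a function with values in $[e^{-a_i},1]$, is held fixed. First replace $T$ by its neighbor in the medium rounds, and then in the small rounds. By (P2) and (P4), the block is $2(\sum_{\rm small}\Delta_t^2)^{1/2}$-GDP as a function of the data used in its small rounds. By Lemma 2(a), the log normalizer changes by at most
$$\sum_{\text{medium }t\text{ in block }i}\Delta_t+\Big(8a_i\sum_{\text{small }t\text{ in block }i}\Delta_t^2\Big)^{1/2}.$$
Summing over blocks and applying Cauchy–Schwarz, the total budget is at most
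$$\Big(1+\frac{3\eta}4\Big)\alpha+\sum_{\rm medium}\Delta_t+\Big(8\sum_{\text{blocks }i}a_i\cdot\sum_{\rm small}\Delta_t^2\Big)^{1/2}.\tag{6}$$

*Choosing the labels.* Suppose first that every $\Delta_t\le\eta^5\alpha/(C\ell)$. Label every round after the first as small. There is one block, $a_1=O(\ell/\eta^3)$, and $\sum\Delta_t^2\le\eta^5\alpha^2/(C\ell)$. So (6) is at most $(1+\eta)\alpha$, and $M^*=M_1$ suffices.

In general, let $S=\lceil2/\eta\rceil$, $j_0=1$ and
$$j_{s+1}=\Big\lceil32\eta^{-2}\sum_{i=1}^{j_s+1}a_i\Big\rceil.$$
Rank the rounds in decreasing order of $\Delta_t(\theta)$. The ranges $(j_s,j_{s+1}]$ for $0\le s<S$ are disjoint, so the rounds with ranks in one of them have total budget at most $\eta\alpha/2$. For this $s$, split round 1 and the rounds of rank at most $j_s$. Among the remaining rounds, label those of rank at most $j_{s+1}$ as medium, and the rest as small.

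Each small round has $\Delta_t\le\alpha/j_{s+1}$, so $\sum_{\rm small}\Delta_t^2\le\alpha^2/j_{s+1}$. The last term of (6) is therefore at most $\eta\alpha/2$, and the total is at most $(1+2\eta)\alpha$. There are at most $j_s+1\le j_S$ blocks, so $M^*=v_{j_S}$ suffices. Replacing $\eta$ by $\eta/2$ completes the proof. □

### 6.5 Proof of Theorem 5

The models are the leaves of a tree. Training records contain pointers that lead an ordinary run from the right starting node to a good leaf. We show that, with high probability, the path output by a private algorithm contains no node mentioned by any record.

*Parameters.* Let $c=2^{-31}$ and
$$\beta=\alpha'\log\log k,\qquad B=\lceil2^{14}\beta^2\rceil,\qquad x=\Big\lfloor\frac{\log k}{B^2}\Big\rfloor,\qquad s=\lfloor2\gamma m\rfloor+1.$$
The hypotheses imply $x\ge c\beta^{-4}\log k>1$ and $100<s\le\min\{m/3,\,3x^{2^r}\}$.

Put $n_t=8^tBx^{2^{t-1}}$ for $t\ge1$. Then $n_1\le\log k$ and $n_{t+1}\le n_1^{2^t}$, so $\alpha'\log n_{t+1}\le2^t\beta$ for $t\ge0$. Substituting gives
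$$27\alpha'^2n_1\log^2n_1\le\log k,\qquad 2^{t+6}\cdot27\alpha'^2n_{t+1}\log^2n_{t+1}\le n_t^2\quad(t\ge1).\tag{7}$$

Let $d\le r+1$ be the first index with $n_d\ge s$, and reset $n_d=s$. This preserves the first inequality of (7), and the second for $t<d$. We now have $\sum_{t\le d}n_t\le3s\le m$ and $\sum_{t\le d}1/n_t\le0.011$.

Define $p_t=\exp(-13\alpha'^2\log^2n_t)$ for $t\le d$. Let $K_0=k$, and $K_t=\lceil p_{t+1}^{-2n_{t+1}}\rceil$ for $1\le t<d$. By (7),
$$K_{t-1}\ge p_t^{-2n_t}\quad(1\le t\le d),\qquad n_t^2\ge2^{t+6}\log K_t\quad(1\le t<d).\tag{8}$$

*The distribution.* Take a rooted tree of depth $d$ in which each node at level $t$ has $K_t$ ordered children. Let $\mathcal C$ be its set of leaves.

For $1\le t\le d$ and $1\le i\le n_t$, form a set $S_{t,i}$ by including each level-$t$ node independently with probability $p_t$. A node is *full* if it lies in all $n_t$ sets of its level, and *empty* if it lies in none. The root counts as empty. For each non-leaf $v$, let $\pi(v)$ be its first full child, or its first child if none is full.

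Record $(t,i)$ consists of $t$, the set $S_{t,i}$ and, if $t<d$, the pointers $\pi(v)$ for $v\in S_{t,i}$. The distribution $P$ gives mass $1/m$ to each of these records, and the remaining mass to a dummy record. The data domain contains all records of this form, with arbitrary sets and pointers. The score $q(h,V)$ is the fraction of records in $V$ that have level $d$ and whose set contains $h$.

*The training procedure.* The parameter is a level-1 node, at which the run starts. In round $t<d$, at node $v$, count for each child the level-$t$ training records that point from $v$ to that child. Multiply the counts by $2^{-(t+1)/2}$, add standard Gaussian noise, and move to the child with the largest value. Output the leaf reached. Any remaining rounds query a constant.

Round $t$ has $\ell_2$ sensitivity at most $2^{-t/2}$, so the procedure has budget $1$. It does not depend on $P$.

*Some ordinary run succeeds.* Follow $\pi$ from the root to obtain $v_1^*,\dots,v_d^*$. There are three ways for the run with parameter $v_1^*$ to fail.

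1. Some $v_t^*$ is not full. The node $v_{t-1}^*$ is independent of the level-$t$ sets. By (8), it has no full child with probability at most $\exp(-K_{t-1}p_t^{n_t})\le1/n_t$.
2. There are fewer than $n_t/2$ level-$t$ records in $T$ for some $t<d$, or in $V$ for $t=d$. By Chebyshev's inequality, this has probability at most $4/n_t$ at level $t$.
3. Neither of these occurs, but the run leaves the path. At $v_t^*$, the correct child has scaled count at least $2^{-(t+3)/2}n_t$, and all other children have count zero. By (8), a wrong move has probability at most $K_t\exp(-n_t^2/2^{t+5})\le1/K_t\le1/n_{t+1}$.

Except with probability $6\sum_t1/n_t$, this run therefore outputs a full leaf with validation score at least $s/(2m)>\gamma$. Its population score is $s/m>\gamma$.

*Every private algorithm fails.* Let $E_{t,i}$ be the set of leaves whose path has an empty node at level $t-1$ and a node of $S_{t,i}$ at level $t$. Every non-empty leaf lies in some $E_{t,i}$, as we see from the first non-empty node on its path.

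Fix $(t,i)$. Generate $D=(T,V)$ by drawing record indices independently of the sets. Let $D'$ be obtained by replacing every occurrence of record $(t,i)$ with the dummy record.

Condition on the record indices and on all sets other than $S_{t,i}$. This determines which level-$(t-1)$ nodes are empty. Condition also on whether each child of a non-empty level-$(t-1)$ node belongs to $S_{t,i}$. This determines $D'$, because the pointers of empty nodes appear in no record. Each child of an empty node still belongs to $S_{t,i}$ with probability $p_t$. Hence
$$\Pr(\mathcal A(D')\in E_{t,i})\le p_t.\tag{9}$$

The number of replaced records is $\mathrm{Binomial}(2m,1/m)$. By the exponential Markov inequality, it exceeds $3\log n_t$ with probability at most $e^{2(e-1)}n_t^{-3}\le n_t^{-2}$.

Otherwise, let $\mu=3\alpha'\log n_t$. With all sets and indices fixed, let $z$ and $z'$ be the probabilities that $\mathcal A(D)$ and $\mathcal A(D')$ lie in $E_{t,i}$. Iterating Definition 1, and then applying Cauchy–Schwarz to the Gaussian likelihood ratio, gives
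$$z\le\Phi(\Phi^{-1}(z')+\mu)\le e^{\mu^2/2}\sqrt{z'}.$$
Averaging, and using (9) and Jensen's inequality,
$$\Pr(\mathcal A(D)\in E_{t,i})\le n_t^{-2}+e^{\mu^2/2}\sqrt{p_t}\le2n_t^{-2}.$$
By a union bound, $\mathcal A(D)$ is an empty leaf except with probability $2\sum_t1/n_t$. An empty leaf has validation and population score zero.

The two failure probabilities sum to at most $8\cdot0.011<0.1$. This bound is an average over the random sets, so it holds for some fixed choice of them, and that choice defines $P$. □
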